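\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\hatH}{\widehat{H}}
\newcommand{\ftilde}{\widetilde{f}}
\newcommand{\avgi}{\frac1n\sum_{i=1}^n}
\newcommand{\avgj}{\frac1m\sum_{j=1}^m}
\newcommand{\condist}{\stackrel{d}{\to}}
\newcommand{\conprob}{\stackrel{p}{\to}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

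\title{A Short Proof of the Convergence Rate and Central Limit Theorem\\
for Nested Simulation with Sample Recycling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample recycling reduces the cost of nested simulation by using one set of $m$ inner samples in all $n$ outer scenarios.
Zhang, Feng, Liu and Wang (2022) showed that the resulting risk estimator has mean squared error $\cO(m^{-1}+n^{-1})$, and gave central limit theorems for smooth, hockey-stick and indicator risk functions.
We give a short proof of these results by conditioning on the inner samples.
For the indicator, which is the hard case, the central limit theorem reduces to one second-moment inequality.
The only limit theorems needed are the classical ones for i.i.d.\ sums.
The argument uses fewer density assumptions than the original, and it also gives the leading constants of the mean squared error and the consistency of the variance estimators.
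A Gaussian example shows that a nondegeneracy condition, tacit in the original central limit theorems, cannot be dropped.

\noindent\emph{Key words}: nested simulation, likelihood ratio method, mean squared error, central limit theorem, asymptotic linearity
\end{abstract}

\section{Introduction}\label{sec:intro}

Many portfolio risk measures have the form
\begin{equation}\label{eq:rho}
\rho=\E[g(L(X))],\qquad L(X)=\E[H(X,Y)\mid X].
\end{equation}
Here $X$ describes the market up to a risk horizon, $Y$ describes it afterwards, and $H$ is the discounted loss.
A quadratic risk function $g$ gives a tracking error, a hockey-stick function gives an expected excess loss, and an indicator gives the probability of a large loss.

Standard nested simulation draws fresh inner samples in every scenario.
With $\Gamma$ inner samples in total, its mean squared error (MSE) under the best allocation is of order $\Gamma^{-2/3}$ \citep{gordy}.
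Another line of work shares the inner samples among scenarios by means of likelihood ratios.
\citet{zlw} and \citet{flz} obtain the rate $\Gamma^{-1}$ for stochastic mesh estimators, and \citet{fengsong} optimize the sampling and pooling decisions.

Our subject is the main result of \citet{zflw}, cited below as ZFLW.
For the recycling estimator $\rho_{mn}$ and each of the three classes of risk functions, it states that
\begin{equation}\label{eq:main}
\MSE(\rho_{mn})=\cO(m^{-1})+\cO(n^{-1}),\qquad
\frac{\rho_{mn}-\rho}{\sqrt{\sigma_1^2/n+\sigma_2^2/m}}\condist\cN(0,1)
\end{equation}
as $\min\{m,n\}\to\infty$ (ZFLW, Theorems 4.4, 4.7 and 4.10).
Their proof of the central limit theorem (CLT), the only one we know of, rests on two-sample U-statistics.
For the indicator it smooths $g$ with a bandwidth tied to $m$ and splits the estimator into five terms.
One term needs a Hoeffding decomposition and a triangular-array limit, and three others need separate estimates.
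The conditions under which the fifth is negligible are expressly omitted (ZFLW, Appendix D).

This article makes the following contributions.
\begin{enumerate}
\item We derive the MSE rate in~\eqref{eq:main} directly from the conditional variance formula. No bias estimate or expansion of a density is needed.
\item We prove the CLT in~\eqref{eq:main}, with no restriction on the relative growth of $m$ and $n$, by showing that $\rho_{mn}$ is a sum of two independent sample means plus a negligible error. For the indicator, the single inequality~\eqref{eq:key} replaces the five-term analysis, and only one of the three density assumptions of ZFLW is used.
\item We recover the bias bound and the one-run confidence intervals of ZFLW from the same calculations.
\end{enumerate}
We state explicitly that the CLT requires $\sigma_2>0$.
The original proofs also need this, and Section~\ref{sec:example} shows that the assertion can fail without it.

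Several ingredients are borrowed.
The decomposition~\eqref{eq:decomp} is standard for averages of estimated functions \citep[Equation~(2)]{vw}, and~\eqref{eq:split} is the usual sample-splitting bound \citep[see][Lemma~1]{kennedy}.
The results of \citet{vw} for indicators assume weak convergence of the estimated function in the supremum norm, which is not assumed here.
Expanding a joint density at the threshold follows \citet{gordy}, and the use of a two-scenario density to control covariances is due to ZFLW.
The passage to an $\cL^2$ limit of kernel averages is modeled on a familiar construction of occupation densities; see \citet{geman} for that subject.
Our addition is to compare the increment of the indicator with a kernel of the same mass \emph{before} taking second moments, so that the leading term cancels exactly.

Section~\ref{sec:setting} defines the estimator and Section~\ref{sec:loss} collects elementary identities.
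Section~\ref{sec:risk} proves~\eqref{eq:main}.
Section~\ref{sec:example} gives the example and Section~\ref{sec:concl} concludes.
The appendices match our variance with the formula of ZFLW and treat the variance estimators.

\section{The Sample Recycling Estimator}\label{sec:setting}

Let $f(y|x)$ be the conditional density of the inner variable in~\eqref{eq:rho}.
Let $\ftilde$ be a sampling density such that $H(x,y)f(y|x)$ vanishes wherever $\ftilde(y)$ does, and put $\hatH(x,y)=H(x,y)f(y|x)/\ftilde(y)$.
From now on $Y$ has density $\ftilde$, so that $L(x)=\E[\hatH(x,Y)]$.
The green nested simulation procedure of ZFLW draws scenarios $X_1,\dots,X_n$ and inner samples $Y_1,\dots,Y_m$, and computes
\[
L_m(x)=\avgj\hatH(x,Y_j),\qquad \rho_{mn}=\avgi g(L_m(X_i)).
\]
The terms of $\rho_{mn}$ are dependent, but they are i.i.d.\ given $\cY=\sigma(Y_1,Y_2,\dots)$.

\section{Analysis of the Conditional Expectation Estimator $L_m(X)$}\label{sec:loss}

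The following assumption is in force throughout. Its last clause says only that the conditional expectation in~\eqref{eq:rho} exists.

\begin{assumption}\label{assm:basic}
The variables $X,X_1,X_2,\dots$ are i.i.d., the variables $Y,Y_1,Y_2,\dots$ are i.i.d.\ with density $\ftilde$, the two sequences are independent, and $\E|\hatH(X,Y)|<\infty$.
\end{assumption}

Define
\[
\xi(x,y)=\hatH(x,y)-L(x),\qquad
Z_m(x)=\sqrt m\,(L_m(x)-L(x))=\frac1{\sqrt m}\sum_{j=1}^m\xi(x,Y_j).
\]
We omit the arguments of $L$, $L_m$, $Z_m$, $\hatH$ and $\xi$ when they are $X$ or $(X,Y)$.
The $\cL^2$ norm is written $\|\cdot\|$, and $\|h\|$ means $\|h(Y)\|$ for a function $h$.
By Jensen's inequality, $L$ and $\xi$ have finite second or fourth moments whenever $\hatH$ does.

Given $X$, the terms of $Z_m$ are i.i.d.\ and centered.
Hence $L_m\to L$ almost surely.
Expanding the powers gives, whenever the moments exist,
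\begin{equation}\label{eq:moments}
\begin{gathered}
\E[Z_m|X]=0,\qquad \E[Z_m^2|X]=\E[\xi^2|X],\\
\E[Z_m^4|X]=\tfrac1m\E[\xi^4|X]+3\left(1-\tfrac1m\right)\left(\E[\xi^2|X]\right)^2\le3\,\E[\xi^4|X].
\end{gathered}
\end{equation}

Next let $U$ be a function of $(X,Y_1,\dots,Y_m)$, and let $U_i$ be the same function with $X_i$ in place of $X$.
Given $\cY$, the $U_i$ are i.i.d.\ copies of $U$. Therefore
\begin{align}
\Big\|\avgi U_i-\E[U|\cY]\Big\|^2&=\frac{\E[\Var(U|\cY)]}{n}\le\frac{\|U\|^2}{n}
&&\text{if }\|U\|<\infty,\label{eq:split}\\
\big\|\E[U|\cY]\big\|^2&=\E[U_1U_2]
&&\text{if }\E|U_1U_2|<\infty.\label{eq:two}
\end{align}

Finally, for a function $w$ with $\E|w(L)\xi|<\infty$, put $h_w(y)=\E[w(L)\xi(X,y)]$.
Write $S_mh=m^{-1/2}\sum_{j=1}^mh(Y_j)$.
Fubini's theorem gives $\E[h_w(Y)]=0$, and
\begin{equation}\label{eq:linear}
\E[w(L)Z_m|\cY]=S_mh_w,\qquad \|S_mh\|=\|h\|\quad\text{for every centered }h\in\cL^2.
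\end{equation}

\section{Asymptotic Analysis of the Risk Estimator $\rho_{mn}$}\label{sec:risk}

A risk function is \emph{smooth} if it is twice differentiable with $|g''|\le C_g<\infty$.
The \emph{hockey-stick} function is $g(x)=x^+$, for which we set $g'(x)=\1\{x\ge0\}$.
The \emph{indicator} is $g(x)=\1\{x\ge0\}$.
The next two assumptions are Assumptions 4.1 and 4.2 of ZFLW. We need the first only for the bias.

\begin{assumption}\label{assm:one}
For each $m$, the pair $(L,Z_m)$ has a density $p_m(\ell,z)$ that is differentiable in $\ell$, with $p_m\le\bar p_{0,m}(z)$ and $|\partial_\ell p_m|\le\bar p_{1,m}(z)$.
There is a constant $C_p$ such that $\int|z|^r\bar p_{v,m}(z)\dd z\le C_p$ for all $m$, $v\in\{0,1\}$ and $r\in\{0,1,2\}$.
\end{assumption}

\begin{assumption}\label{assm:two}
For each $m$, the vector $(L(X_1),L(X_2),Z_m(X_1),Z_m(X_2))$ has a density $q_m(\ell_1,\ell_2,z_1,z_2)$ with partial derivatives in $\ell_1$ and $\ell_2$.
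It satisfies $q_m\le\bar q_{0,m}(z_1,z_2)$ and $|\partial_{\ell_u}q_m|\le\bar q_{1,m}(z_1,z_2)$ for $u=1,2$.
There is a constant $C_q$ such that
\[
\iint|z_1|^{r_1}|z_2|^{r_2}\,\bar q_{v,m}(z_1,z_2)\dd z_1\dd z_2\le C_q
\]
for all $m$, $v\in\{0,1\}$ and integers $r_1,r_2\ge0$ with $r_1+r_2\le3$.
\end{assumption}

The MSE rate and the CLT will be proved under any one of the following conditions.
\begin{itemize}
\item[(S)] $g$ is smooth, and $\E[g(L)^2]$, $\E[g'(L)^4]$ and $\E[\hatH^4]$ are finite.
\item[(H)] $g$ is the hockey-stick function, $\E[\hatH^2]<\infty$ and $\P(L=0)=0$.
\item[(I)] $g$ is the indicator and Assumption~\ref{assm:two} holds.
\end{itemize}
Condition (S) is that of ZFLW.
In case (H) they impose Assumption~\ref{assm:one}, which implies $\P(L=0)=0$.
In case (I) they impose both assumptions above, and a third one for the CLT.

The analysis concerns the increment of $g$ and its average over scenarios,
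\[
\Delta_m=g(L_m)-g(L),\qquad D_m=\E[\Delta_m|\cY].
\]
In each case we compare $\sqrt m\,\Delta_m$ with an expression that is linear in $Z_m$.

For smooth and hockey-stick functions, write $\sqrt m\,\Delta_m=g'(L)Z_m+r_m$. Then
\begin{equation}\label{eq:rm}
|r_m|\le\frac{C_gZ_m^2}{2\sqrt m}\quad\text{(smooth)},\qquad
|r_m|\le\big(|Z_m|-\sqrt m\,|L|\big)^+\quad\text{(hockey-stick)}.
\end{equation}
The first bound is Taylor's theorem.
For the second, $r_m=\sqrt m\,L_m(\1\{L_m\ge0\}-\1\{L\ge0\})$, and $|L_m|=|L_m-L|-|L|$ whenever the two indicators differ.

For the indicator, $\sqrt m\,\Delta_m=J_m(L,Z_m)$, where
\[
J_m(\ell,z)=\sqrt m\,\big(\1\{\ell\ge-z/\sqrt m\}-\1\{\ell\ge0\}\big).
\]
As a function of $\ell$, this equals $\sqrt m\,\mathrm{sign}(z)$ between $0$ and $-z/\sqrt m$ and vanishes elsewhere. Its integral is therefore $z$.
Fix a bounded probability density $k$ that vanishes outside some interval $[-b,b]$.
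For $\epsilon>0$ let $k_\epsilon(\ell)=k(\ell/\epsilon)/\epsilon$ and
\[
K(\ell,z)=J_m(\ell,z)-z\,k_\epsilon(\ell).
\]
For all $m$, $\epsilon$ and $z$,
\begin{equation}\label{eq:K}
\int K(\ell,z)\dd\ell=0,\qquad
\int|K(\ell,z)|\dd\ell\le2|z|,\qquad
\int|\ell K(\ell,z)|\dd\ell\le\frac{z^2}{2\sqrt m}+b\epsilon|z|.
\end{equation}

\subsection{Asymptotic Bias}

This subsection is not used later.
The bias equals $\E[\Delta_m]$.
Both $g'(L)Z_m$ and $k_\epsilon(L)Z_m$ have mean zero by~\eqref{eq:moments}, so $\sqrt m\,\Bias[\rho_{mn}]$ equals $\E[r_m]$ in the first two cases and $\E[K(L,Z_m)]$ in the third.
\begin{itemize}
\item For smooth $g$, \eqref{eq:rm} gives $\E|r_m|\le C_g\|\xi\|^2/(2\sqrt m)$.
\item For the hockey-stick function, $\int(|z|-\sqrt m|\ell|)^+\dd\ell=z^2/\sqrt m$. Hence $\E|r_m|\le C_p/\sqrt m$ under Assumption~\ref{assm:one}.
\item For the indicator, \eqref{eq:K}, Assumption~\ref{assm:one} and the mean value theorem give
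\[
|\E[K(L,Z_m)]|=\Big|\iint K(\ell,z)\,[p_m(\ell,z)-p_m(0,z)]\dd\ell\dd z\Big|
\le C_p\Big(\frac1{2\sqrt m}+b\epsilon\Big),
\]
and we let $\epsilon\downarrow0$.
\end{itemize}
We have proved the following.

\begin{proposition}[ZFLW, Proposition 4.2]
Suppose that $g$ is smooth and $\E[\hatH^2]<\infty$, or that $g$ is the hockey-stick or indicator function and Assumption~\ref{assm:one} holds.
Then $\Bias[\rho_{mn}]=\cO(m^{-1})$.
\end{proposition}

\subsection{Asymptotic Variance and Mean Square Error}\label{sec:mse}

Since $\E[\rho_{mn}|\cY]=\rho+D_m$, the conditional variance formula and~\eqref{eq:split} give
\begin{equation}\label{eq:mse}
\MSE(\rho_{mn})=\frac{\E[\Var(g(L_m)|\cY)]}{n}+\|D_m\|^2
\le\frac{(\|g(L)\|+\|\Delta_m\|)^2}{n}+\|D_m\|^2.
\end{equation}
In all three cases $\|g(L)\|<\infty$ and $\|D_m\|\le\|\Delta_m\|$.
\begin{itemize}
\item Under (S), \eqref{eq:moments} and~\eqref{eq:rm} give $\|r_m\|=\cO(m^{-1/2})$.
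Also $\|g'(L)Z_m\|=\|g'(L)\xi\|$, which is finite by the Cauchy--Schwarz inequality.
Thus $\|\Delta_m\|=\cO(m^{-1/2})$.
\item Under (H), $g$ is $1$-Lipschitz, so $\|\Delta_m\|\le\|\xi\|/\sqrt m$.
\item Under (I), $\|\Delta_m\|\le1$. Since $\int|J_m(\ell,z)|\dd\ell=|z|$, identity~\eqref{eq:two} with $U=J_m(L,Z_m)$ gives
\[
m\|D_m\|^2\le\iint|z_1z_2|\,\bar q_{0,m}(z_1,z_2)\dd z_1\dd z_2\le C_q.
\]
\end{itemize}
Substituting in~\eqref{eq:mse} proves the first half of~\eqref{eq:main}.

\begin{theorem}[ZFLW, Proposition 4.3 and Theorem 4.4]\label{thm:mse}
Under (S), (H) or (I),
\[
\Var[\rho_{mn}]\le\MSE(\rho_{mn})=\cO(m^{-1})+\cO(n^{-1}).
\]
\end{theorem}

Under (I), the equality in~\eqref{eq:mse} even gives $\MSE(\rho_{mn})\le1/(4n)+C_q/m$ for all $m$ and $n$.

\subsection{Central Limit Theorem and Variance Estimators}

Define $T_{mn}$ by
\begin{equation}\label{eq:decomp}
\rho_{mn}-\rho=\avgi\big[g(L(X_i))-\rho\big]+D_m+T_{mn}.
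\end{equation}
Taking $U=\Delta_m$ in~\eqref{eq:split} shows that $\|T_{mn}\|\le\|\Delta_m\|/\sqrt n$.
Moreover $\|\Delta_m\|\to0$.
This was shown above under (S) and (H).
Under (I) it follows by bounded convergence, because $L_m\to L$ almost surely and $L$ has a density.
It remains to linearize $D_m$, which does not involve $n$.

\begin{lemma}\label{lem:lin}
Under (S), (H) or (I), there is a centered function $h\in\cL^2$ such that
\[
\|\sqrt m\,D_m-S_mh\|\to0\quad\text{as }m\to\infty.
\]
Under (S) and (H), $h=h_{g'}$. Under (I), $h$ is the $\cL^2$ limit of $h_{k_\epsilon}$ as $\epsilon\downarrow0$.
\end{lemma}

By~\eqref{eq:linear}, at most one $h$ has this property, so $h$ does not depend on the choice of $k$.
We prove the lemma in the next two subsections.

\subsubsection{Smooth and Hockey-Stick Functions}

Here $\|h_{g'}\|\le\|g'(L)\xi\|<\infty$, and $\sqrt m\,D_m-S_mh_{g'}=\E[r_m|\cY]$ by~\eqref{eq:linear}.
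So it suffices to show that $\|r_m\|\to0$.
Under (S) this was done in Section~\ref{sec:mse}.

Under (H), \eqref{eq:rm} gives, for each $a>0$,
\[
r_m^2\le(Z_m^2-mL^2)^+\le Z_m^2-\min\{Z_m^2,a\}+a\1\{mL^2<a\}.
\]
By the classical CLT applied given $X$, $Z_m$ converges in distribution to a normal mixture $Z$ with $\E[Z^2]=\E[\xi^2]=\E[Z_m^2]$.
Since $\P(L=0)=0$, it follows that
\[
\limsup_{m\to\infty}\E[r_m^2]\le\E[Z^2]-\E[\min\{Z^2,a\}].
\]
The right side tends to zero as $a\to\infty$. \qed

\subsubsection{The Indicator Function}

Write $h_\epsilon=h_{k_\epsilon}$.
By~\eqref{eq:two} with $m=1$ and $U=k_\epsilon(L)Z_1$, we have $\|h_\epsilon\|^2\le\iint|z_1z_2|\bar q_{0,1}\dd z_1\dd z_2\le C_q$.
By~\eqref{eq:linear}, $\sqrt m\,D_m-S_mh_\epsilon=\E[K(L,Z_m)|\cY]$.
Hence, for every $m$ and every $\epsilon>0$,
\begin{align}
\|\sqrt m\,D_m-S_mh_\epsilon\|^2
&=\int_{\R^4}K(\ell_1,z_1)K(\ell_2,z_2)\,q_m(\ell_1,\ell_2,z_1,z_2)\nonumber\\
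&=\int_{\R^4}K(\ell_1,z_1)K(\ell_2,z_2)\,\big[q_m(\ell_1,\ell_2,z_1,z_2)-q_m(0,\ell_2,z_1,z_2)\big]\nonumber\\
&\le\iint\Big(\frac{z_1^2}{2\sqrt m}+b\epsilon|z_1|\Big)\,2|z_2|\,\bar q_{1,m}(z_1,z_2)\dd z_1\dd z_2\nonumber\\
&\le C_q\big(m^{-1/2}+2b\epsilon\big).\label{eq:key}
\end{align}
The first line is~\eqref{eq:two}.
The term subtracted in the second line integrates to zero in $\ell_1$, by~\eqref{eq:K}.
Both steps are legitimate because $q_m\le\bar q_{0,m}$ bounds each absolute integral by $4C_q$.
In the third line, the bracket is at most $|\ell_1|\,\bar q_{1,m}(z_1,z_2)$ in absolute value by the mean value theorem, and we integrate over $\ell_1$ and $\ell_2$ using~\eqref{eq:K}.

Now $\|h_\epsilon-h_\delta\|=\|S_mh_\epsilon-S_mh_\delta\|$ for every $m$.
Insert $\sqrt m\,D_m$, apply~\eqref{eq:key} twice and let $m\to\infty$. This gives
\[
\|h_\epsilon-h_\delta\|\le\sqrt{2bC_q}\,\big(\sqrt\epsilon+\sqrt\delta\big).
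\]
So $h_\epsilon$ converges in $\cL^2$ to a centered function $h$ as $\epsilon\downarrow0$.
Letting $\epsilon\downarrow0$ in~\eqref{eq:key} with $m$ fixed yields
\[
\|\sqrt m\,D_m-S_mh\|^2\le C_q\,m^{-1/2},
\]
which completes the proof of Lemma~\ref{lem:lin}. \qed

\subsubsection{Asymptotic Normality and Confidence Intervals}

Put
\[
\sigma_1^2=\Var[g(L)],\qquad\sigma_2^2=\|h\|^2,\qquad\sigma_{mn}^2=\frac{\sigma_1^2}{n}+\frac{\sigma_2^2}{m}.
\]
These are the constants of ZFLW.
Under (S) and (H), the definition of $h_{g'}$ gives $\sigma_2^2=\Var[\E[g'(L)\hatH|Y]]$.
Under (I), Appendix~\ref{app:var} recovers their formula for $\sigma_2^2$ from their additional assumption.

\begin{theorem}[containing ZFLW, Theorems 4.7 and 4.10]\label{thm:clt}
Under (S), (H) or (I), as $\min\{m,n\}\to\infty$,
\begin{equation}\label{eq:expansion}
\rho_{mn}-\rho=\avgi\big[g(L(X_i))-\rho\big]+\avgj h(Y_j)+R_{mn},\qquad
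\|R_{mn}\|^2=o(m^{-1}+n^{-1}).
\end{equation}
In particular $\MSE(\rho_{mn})=\sigma_{mn}^2+o(m^{-1}+n^{-1})$. If $\sigma_2>0$, then
\[
\frac{\rho_{mn}-\rho}{\sigma_{mn}}\condist\cN(0,1).
\]
\end{theorem}

\begin{proof}
By~\eqref{eq:decomp},
\begin{equation}\label{eq:R}
\|R_{mn}\|\le\frac{\|\Delta_m\|}{\sqrt n}+\frac{\|\sqrt m\,D_m-S_mh\|}{\sqrt m},
\end{equation}
and both numerators tend to zero.
This proves~\eqref{eq:expansion}.
The two averages are independent and centered, with total variance $\sigma_{mn}^2$, so the formula for the MSE follows.

Suppose that $\sigma_1,\sigma_2>0$. Then $\|R_{mn}\|=o(\sigma_{mn})$.
The sum of the two averages, divided by $\sigma_{mn}$, has the form $\alpha_{mn}N_n+\beta_{mn}N_m'$.
Here $N_n$ and $N_m'$ are independent standardized i.i.d.\ sums, and the constants satisfy $\alpha_{mn}^2+\beta_{mn}^2=1$.
Every subsequence has a further subsequence along which these constants converge, and along it the limit law is $\cN(0,1)$ by the classical CLT.

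Suppose now that $\sigma_1=0<\sigma_2$, so that the first average vanishes.
Under (S) or (H), the first term of~\eqref{eq:R} is $\cO((mn)^{-1/2})=o(\sigma_{mn})$, and the same conclusion follows.
Under (I) this case cannot occur.
Indeed, if $g(L)$ is constant, then all the $D_m$ have one fixed sign, whereas $\sqrt m\,D_m\condist\cN(0,\sigma_2^2)$ by Lemma~\ref{lem:lin}.
\end{proof}

The variance estimators of ZFLW can be described as follows.
Let $\widehat\sigma_1^2$ be the empirical variance of $g(L_m(X_1)),\dots,g(L_m(X_n))$, and let
\[
\widehat V_j=\avgi w(L_m(X_i))\,\hatH(X_i,Y_j),\qquad j=1,\dots,m.
\]
Under (S) or (H), take $w=g'$ and let $\widehat\sigma_2^2$ be the empirical variance of the $\widehat V_j$.
Under (I), take $w=k_\epsilon$ with $k(u)=\frac1{4\pi}(1-\cos u)\1\{|u|\le2\pi\}$, and let $\widehat\sigma_2^2=\avgj\widehat V_j^2$.
Set $\widehat\sigma_{mn}^2=\widehat\sigma_1^2/n+\widehat\sigma_2^2/m$.
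The next result is proved in Appendix~\ref{app:est}.

\begin{theorem}[containing ZFLW, Theorems 4.8 and 4.11]\label{thm:est}
Assume (S), (H) or (I), and let $\min\{m,n\}\to\infty$.
Under (I), assume also that $\E[\hatH^4]<\infty$, $\epsilon\to0$, $m\epsilon^4\to\infty$ and $n\epsilon^2\to\infty$.
Then $\widehat\sigma_1^2\conprob\sigma_1^2$ and $\widehat\sigma_2^2\conprob\sigma_2^2$.
If $\sigma_2>0$, then $\widehat\sigma_{mn}^2/\sigma_{mn}^2\conprob1$.
\end{theorem}

ZFLW require the stronger condition $m\epsilon^5\to\infty$.
When $\sigma_2>0$, Theorems~\ref{thm:clt} and~\ref{thm:est} show that $\rho_{mn}\pm z_{1-\alpha/2}\,\widehat\sigma_{mn}$ covers $\rho$ with limiting probability $1-\alpha$, where $z_{1-\alpha/2}$ is the standard normal quantile.

\section{A Gaussian Example}\label{sec:example}

Let $X=(V,W)$, where $V\sim\cN(1,1)$, $W\sim\cN(\mu,I_3)$ and $Y\sim\cN(0,I_3)$ are independent.
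Take $f(\cdot|x)=\ftilde$ and $H=V+W^\top Y$.
Then $L=V$ and $Z_m=W^\top G$, where $G=m^{-1/2}\sum_{j=1}^mY_j\sim\cN(0,I_3)$.
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.
The density $q_m$ is $\varphi(\ell_1-1)\varphi(\ell_2-1)$ times a density in $(z_1,z_2)$ that does not depend on $m$ and has all moments.
The density $p_m$ factors in the same way.
So Assumptions~\ref{assm:one} and~\ref{assm:two} hold.

Given $\cY$, $L_m$ is normal with mean $1+\mu^\top G/\sqrt m$ and variance $1+|G|^2/m$.
For the indicator,
\[
D_m=\Phi\bigg(\frac{1+\mu^\top G/\sqrt m}{\sqrt{1+|G|^2/m}}\bigg)-\Phi(1),\qquad h(y)=\varphi(1)\,\mu^\top y,
\]
in agreement with Lemma~\ref{lem:lin}.

Now take $\mu=0$, and let $g(x)$ be $x^2$, $x^+$ or $\1\{x\ge0\}$.
Then $h=0$, so $\sigma_2=0<\sigma_1$.
Let $N\sim\cN(0,1)$ and $\Psi(s)=\E[g(1+\sqrt s\,N)]$.
We have $D_m=\Psi(1+|G|^2/m)-\Psi(1)$, and $\Psi'(1)$ equals $1$, $\varphi(1)/2$ and $-\varphi(1)/2$ in the three cases.
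Along $n=m^2$ we have $\sigma_{mn}=\sigma_1/m$, and~\eqref{eq:decomp} gives
\[
\frac{\rho_{mn}-\rho}{\sigma_{mn}}\condist N+\frac{\Psi'(1)}{\sigma_1}\,\chi^2_3,
\]
with independent summands.
This limit has nonzero mean.
The condition $\sigma_2>0$ therefore cannot be removed from the CLT for any of the three classes.

\section{Conclusions}\label{sec:concl}

Conditioning on the inner samples confines the first-order effect of recycling to the single variable $D_m$.
A bound on its second moment gives the MSE rate, and its approximation by an i.i.d.\ average gives the CLT.
For the indicator, the first step uses only that the two-scenario density is dominated, and the second adds only that it is Lipschitz in one loss variable.
As in the original analysis, that density assumption has to be checked for the portfolio at hand.

\appendix

\section{The inner variance for the indicator function}\label{app:var}

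ZFLW express $\sigma_2^2$ through a joint density $\psi(x,\ell)$ of $(X,L(X))$.
This pair lies on a graph, so it has no Lebesgue density in the literal sense.
We read $\psi(x,\ell)\dd x$ as a family of measures $\psi(\mathrm dx,\ell)$ with
\[
\P(X\in\mathrm dx,\ L\in\mathrm d\ell)=\psi(\mathrm dx,\ell)\dd\ell.
\]
Such a family exists because $L$ has a density.
For almost every $y$,
\[
h_\epsilon(y)=\int k_\epsilon(\ell)\,a(y,\ell)\dd\ell,\qquad
a(y,\ell)=\int\big(\hatH(x,y)-\ell\big)\,\psi(\mathrm dx,\ell).
\]
Suppose that $a(Y,\cdot)$ is almost surely continuous at $0$.
Then $h_\epsilon(Y)\to a(Y,0)$ almost surely, and this limit must agree with the $\cL^2$ limit $h(Y)$.
Thus
\[
\sigma_2^2=\E\bigg[\Big(\int\hatH(x,Y)\,\psi(\mathrm dx,0)\Big)^2\bigg],
\]
which is the constant $\widetilde\sigma_2^2$ of ZFLW.

Their Assumption 4.3 supplies this continuity.
In their notation, it gives $|\partial_\ell\psi(x,\ell)|\le\psi_1(x)$ for $\ell$ near $0$, together with $\int(1+|\hatH(x,Y)|)(\psi(x,0)+\psi_1(x))\dd x<\infty$ almost surely, so dominated convergence applies.
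The assumption serves only to evaluate $\sigma_2^2$, and Theorem~\ref{thm:clt} holds without it.

\section{Proof of Theorem~\ref{thm:est}}\label{app:est}

Let $V_1,V_2,\dots$ be i.i.d.\ and square integrable, and suppose that $\max_{j\le M}\|V_j'-V_j\|\to0$ as $M\to\infty$, where the $V_j'$ may depend on the sample sizes.
The empirical means of the two samples differ by at most $(M^{-1}\sum_{j\le M}(V'_j-V_j)^2)^{1/2}$, and so do their root mean squares.
This bound tends to zero in $\cL^2$.
By the law of large numbers, the first two empirical moments of the $V_j'$ therefore converge in probability to $\E[V_1]$ and $\E[V_1^2]$.

Since $\|\Delta_m\|\to0$, this observation gives $\widehat\sigma_1^2\conprob\sigma_1^2$.
For $\widehat\sigma_2^2$, take $V_j=\E[g'(L)\hatH(X,Y_j)|\cY]$ under (S) or (H), and $V_j=h(Y_j)$ under (I).
By symmetry in $j$, it is enough to show that $\|\widehat V_1-V_1\|\to0$.
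The triangle inequality and~\eqref{eq:split} give
\begin{equation}\label{eq:V}
\big\|\widehat V_1-\E[w(L)\hatH(X,Y_1)|\cY]\big\|
\le\big\|(w(L_m)-w(L))\hatH(X,Y_1)\big\|+\frac{\|w(L)\hatH\|}{\sqrt n}.
\end{equation}
If $w$ is $\Lambda$-Lipschitz and $\E[\hatH^4]<\infty$, the first term on the right is at most $\Lambda m^{-1/2}(\E[Z_m^4]\,\E[\hatH^4])^{1/4}$, which is $\cO(\Lambda m^{-1/2})$ by~\eqref{eq:moments}.
\begin{itemize}
\item Under (S), $\Lambda=C_g$ and $\|g'(L)\hatH\|<\infty$, so~\eqref{eq:V} tends to zero.
\item Under (H), $|w|\le1$ and $w(L_m)\to w(L)$ almost surely. So~\eqref{eq:V} tends to zero by dominated convergence.
\item Under (I), $\Lambda=\cO(\epsilon^{-2})$ and $\sup w=\cO(\epsilon^{-1})$, so~\eqref{eq:V} is $\cO((m\epsilon^4)^{-1/2}+(n\epsilon^2)^{-1/2})\to0$.
The conditional expectation in~\eqref{eq:V} equals $h_\epsilon(Y_1)+\E[Lk_\epsilon(L)]$.
It converges to $h(Y_1)$ in $\cL^2$, because $|\E[Lk_\epsilon(L)]|\le b\,(\sup k)\,\P(|L|\le b\epsilon)\to0$.
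\end{itemize}
Hence $\widehat\sigma_2^2\conprob\sigma_2^2$.

If $\sigma_1,\sigma_2>0$, then $\widehat\sigma_{mn}^2/\sigma_{mn}^2$ is a convex combination of $\widehat\sigma_1^2/\sigma_1^2$ and $\widehat\sigma_2^2/\sigma_2^2$, so it tends to $1$ in probability.
If $\sigma_1=0<\sigma_2$, then (S) or (H) holds, as shown in the proof of Theorem~\ref{thm:clt}.
In that case $\E[\widehat\sigma_1^2]\le\|\Delta_m\|^2=\cO(m^{-1})$, so $\widehat\sigma_1^2/(n\sigma_{mn}^2)\conprob0$ and the ratio again tends to $1$. \qed

\end{document}
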